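\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\m}{{\bf m}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}

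\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Large deviation \emph{blirp} comparisons -- the range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The large deviation interpolation of \cite{Sto25a} joins a bilinearly indexed random process (blirp) to its decoupled counterpart. It has an inner exponent $s$ and an outer exponent $p$, and local entropies correspond to $p\to\infty$. For $p>1$ its derivative contains terms of opposite signs and gives no inequality. We determine when the Gordon type inequality between the endpoints holds nevertheless. The setting is that of finite sets of unit vectors, a deterministic term that does not involve the innermost variable, and the basic choice of lifting parameters. The inequality holds exactly for all $p$ and all instances if and only if $s\geq 1$. For $m\times n$ matrices with $m=O(n)$ and inverse temperature $\beta=O(\sqrt n)$, it holds to leading order for all instances if and only if $|s|\geq 1$ or $p=o(n)$. With $l$ reference configurations it always holds up to the dimension free error $C\min\{p\log^2(2+|s|\beta),\sqrt{\log l}\,\log(2+|s|\beta)\}$. For every $0<|s|<1$ and large $p$, an example at $\beta^2\asymp p$ attains this error up to the logarithmic factors.

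\vspace*{0.2in} \noindent {\bf Index Terms: Gaussian comparisons; bilinear processes; local entropy; counterexamples}.

\section{Introduction}
\label{sec:intro}

In \cite{Sto25a}, Stojnic extended the fully lifted interpolation of \cite{Sto23} to functionals of the form
\begin{equation}\label{eq:intro}
\frac1p\log\sum_{i=1}^{l}\Bigg(\sum_{\x\in\cX}\Big(\sum_{\y\in\cY}e^{\beta(\y^TG\x+f_i(\x))}\Big)^{s}\Bigg)^{p},
\end{equation}
where $G\in\mR^{m\times n}$ is standard Gaussian. The new ingredients are the sum over $l$ reference configurations and the exponent $p$. As $p\to\infty$, (\ref{eq:intro}) selects the reference with the heaviest neighborhood, which is how the local entropy (LE) of \cite{Bald15,Bald16} enters. The main result of \cite{Sto25a} is an identity for the derivative of a path from (\ref{eq:intro}) to a decoupled functional, in which $\y^TG\x$ is replaced by $\vu^T\y+\vh^T\x$. The companions \cite{Sto25b,Sto25c} combine it with a stationarization frame to evaluate LEs.

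The classical comparisons \cite{Slep62,Gordon85,Kahane86} and their lifted versions \cite{Sto16} rest on such a derivative having a sign. In \cite{Sto25a} the sign is lost as soon as $p>1$, because the term $\phi_{22}$ of that paper carries the factor $p-1$. For general Gaussian processes this cannot be repaired. Suppose that each reference averages $e^{\beta H}$ over its own large group of indices. If $H$ is one standard normal per group, the best reference has value about $\beta\sqrt{2\log l}$. If all values of $H$ are independent, the value is about $\beta^2/2$. So either process can dominate, and any comparison for $p>1$ must use the bilinear structure.

\subsection{The role of the two exponents}

We work with finite sets of unit vectors. Let $\Delta$ be the mean of (\ref{eq:intro}) minus the mean of its decoupled counterpart, so that a Gordon type comparison reads $\Delta\leq0$. When $m=O(n)$ and $\beta=O(\sqrt n)$, the natural scale of $\Delta$ is $n$. In this regime we prove the following about its worst case over all instances, for fixed $s$.

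\begin{center}
\begin{tabular}{c|ccc}
 & $p\leq1$ & $1<p=o(n)$ & $p\geq\epsilon n$, including $p=\infty$\\ \hline
$s\geq1$ & $\Delta\leq0$ & $\Delta\leq0$ & $\Delta\leq0$\\
$0<|s|<1$ & $\Delta\leq0$ & $\Delta\leq o(n)$ & $\Delta\geq c_{s,\epsilon}\,n$ occurs\\
$s\leq-1$ & $\Delta\leq0$ & $\Delta\leq O(n^{2/3})$ & $\Delta\leq O(n^{2/3})$
\end{tabular}
\end{center}

\noindent The first column is immediate from \cite{Sto25a}, and the other two are the contribution of this paper. For $s\leq-1$ we also show that $\Delta>0$ occurs. In addition, Theorem \ref{thm:free} bounds $\Delta$ by $\min\{p,\sqrt{\log l}\}$ times logarithms of $2+|s|\beta$, in every dimension. Theorem \ref{thm:lower} shows that for $|s|<1$ the powers of $p$ and $\log l$ cannot be lowered. For the binary perceptron LE of \cite{Sto25a}, the error is $O(\sqrt n\log n)$.

The closest recent work that we know of is Bosch's \cite{Bosch26}. It proves an asymptotic Gordon inequality for matrix variables by means of a two level Gibbs measure, and it gives a finite size counterexample. The term without a sign there comes from rotations of the columns. Other recent results concern Chevet type comparisons for wider classes of functions \cite{GS26}, soft maxima \cite{CR26}, and limits of ordinary nonconvex free energies (see \cite{Mou21,Interp26} and the account in \cite{Bosch26}). To our knowledge, none of them treats the layer $p>1$ of (\ref{eq:intro}).

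Several of our tools have known origins. Mutually attracting copies of a system are used in \cite{Bald15,Bald16}, and many constrained copies underlie the TAP approach of \cite{CPS23}. That moments of order above one favor replica symmetry is known from \cite{Tal07}. Trading entropy for a small covariance is the theme of \cite{Eld20}, and averaging over the strength of a perturbation goes back to \cite{GG98}. We need versions of these ideas that are uniform in $p$, and we prove them below.

Section \ref{sec:setup} sets up the comparison. Sections \ref{sec:copies} and \ref{sec:upper} give the upper bounds, Section \ref{sec:lower} gives the examples and the resulting criterion, and Section \ref{sec:practical} returns to LEs.

\section{A large deviation bilinear comparison -- exact cases}
\label{sec:setup}

Fix $s\neq0$ and $p\in(0,\infty]$. An \emph{instance} consists of $\beta>0$, finite sets of unit vectors $\cX\subset\mR^n$ and $\cY\subset\mR^m$, and weights $\nu_1,\dots,\nu_l:\cX\to[0,\infty)$, none identically zero. In (\ref{eq:intro}), $\nu_i=e^{s\beta f_i}$. Zero weights express constraints and are limits of positive ones. We write $|\cdot|$ and a dot for the Euclidean or Frobenius norm and product, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. Set
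\[
\sigma\triangleq|s|\beta,\qquad \phi(\z)\triangleq\frac{\mathrm{sign}(s)}{\beta}\log\sum_{\y\in\cY}e^{\beta\y\cdot\z},\qquad
F(H)\triangleq\frac1p\log\sum_{i=1}^l\Big(\sum_{\x\in\cX}\nu_i(\x)e^{H(\x)}\Big)^p,
\]
where $H\in\mR^{\cX}$ and $p=\infty$ means the maximum over $i$ of the logarithm of the inner sum. The function $F$ is nonincreasing in $p$ and exceeds its value at $p=\infty$ by at most $(\log l)/p$. Bounds that are uniform in $p$ therefore extend to $p=\infty$, and we take $p<\infty$ when proving them.

Let $G$, $\vu\in\mR^m$, $\vh\in\mR^n$, and $g\in\mR$ be independent and standard Gaussian. Define
\begin{equation}\label{eq:Ht}
\z_\x=\sqrt t\,G\x+\sqrt{1-t}\,\vu,\qquad H_t(\x)=\sigma\big(\phi(\z_\x)+\sqrt{1-t}\,\vh\cdot\x+\sqrt t\,g\big).
\end{equation}
Then $\psi(t)=\mE F(H_t)/(|s|\sqrt n)$ is the interpolating function of \cite{Sto25a} for $\p=\q=[1,1,0]$ and $\m_1=1$. We call this the \emph{basic} choice of lifting parameters, and discuss other choices in Section \ref{sec:interior}. Our objects are the defect and its exponential moment version,
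\[
\Delta=\Delta_0\triangleq\mE F(H_1)-\mE F(H_0)=|s|\sqrt n\,(\psi(1)-\psi(0)),\qquad
\Delta_c\triangleq\frac1c\log\frac{\mE e^{cF(H_1)}}{\mE e^{cF(H_0)}},\quad 0<c<1.
\]

\subsection{Computing the derivative}

Put $\y_\x=\nabla\phi(\z_\x)$, so that $|\y_\x|\leq1$, and
\[
K(\x,\x')\triangleq(1-\x\cdot\x')(1-\y_\x\cdot\y_{\x'})\geq0,\qquad
\cL\Theta\triangleq\sum_{\x,\x'}K(\x,\x')\frac{\partial^2\Theta}{\partial H(\x)\partial H(\x')}.
\]
We extend $K$ bilinearly to signed measures on $\cX$. The $t$-derivative of the covariance of $\z_\x$ and $\z_{\x'}$ is $-(1-\x\cdot\x')I$. For the scalar terms in (\ref{eq:Ht}) it is $1-\x\cdot\x'$. Both vanish when $\x=\x'$, so the Hessian of $\phi$ drops out of the Gaussian interpolation formula. For smooth $\Theta$ with derivatives of at most exponential growth we get
\begin{equation}\label{eq:der}
\frac{d}{dt}\mE\Theta(H_t)=\frac{\sigma^2}{2}\mE\,\cL\Theta(H_t).
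\end{equation}
This holds for any smooth $1$-Lipschitz $\phi$ with bounded Hessian. Let $\mu_i\propto\nu_ie^H$ be the inner Gibbs measures, and let $\pi_i\propto(\sum_\x\nu_ie^H)^p$ be the probabilities of the references. Then
\begin{equation}\label{eq:LF}
\cL F=(p-1)\sum_i\pi_iK(\mu_i,\mu_i)-p\sum_{i,i'}\pi_i\pi_{i'}K(\mu_i,\mu_{i'}).
\end{equation}
These two terms correspond to $\phi_{22}$ and $\phi_{21}$ in \cite{Sto25a}.

\subsection{Two cases without a defect}

If $p\leq1$, (\ref{eq:der}) and (\ref{eq:LF}) give $\Delta\leq0$. For $p=1$ we also have $\cL e^{cF}=-c(1-c)e^{cF}K(\nabla F,\nabla F)\leq0$, and so $\Delta_c\leq0$.

Now let $s\geq1$ and $p\geq1$. Then $\|w\|_*=(\sum_i(\sum_\x\nu_i(\x)|w(\x)|^s)^p)^{1/(sp)}$ is a seminorm on $\mR^\cX$. The function $\chi(\vh)=\sigma^{-1}F(\x\mapsto\sigma\vh\cdot\x)$ is smooth and $1$-Lipschitz with bounded Hessian. The triangle inequality for the functions $w_\y(\x)=e^{\beta\y^TG\x}$ gives
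\[
F(H_1)-\sigma g=s\log\Big\|\sum_\y w_\y\Big\|_*\leq s\log\sum_\y e^{\beta\chi(G^T\y)}.
\]
Apply the case $p=l=1$ to the last logarithm, with $(G^T,\cY,\chi,\beta)$ in place of $(G,\cX,\phi,\sigma)$. This yields
$\mE F(H_1)\leq\sigma\mE\chi(\vh)+s\,\mE\log\sum_\y e^{\beta\vu\cdot\y}=\mE F(H_0)$.

\begin{proposition}\label{prop:exact}
If $p\leq1$ or $s\geq1$, then $\Delta\leq0$ for every instance.
\end{proposition}
\begin{proof}
Both cases were established above.
\end{proof}

\section{Moving beyond $p=1$ -- attracting copies}
\label{sec:copies}

We replace $F$ by a nearby function whose inner Gibbs measures have small covariance. This section is deterministic: $H$ and the vectors $\y_\x$ in the unit ball are arbitrary and fixed.

Let $p\geq1$, let $P\geq\max\{p,4\}$ be an even integer, and let $\lambda>0$. For $\x^1,\dots,\x^P\in\cX$ put
$\hat V=\frac1{P(P-1)}\sum_{j\neq j'}(1-\x^j\cdot\x^{j'})$, and define
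\begin{equation}\label{eq:Flam}
F_{i,\lambda}\triangleq\frac1P\log\sum_{\x^1,\dots,\x^P}e^{-P\lambda\hat V}\prod_{j=1}^P\nu_i(\x^j)e^{H(\x^j)},\qquad
F_\lambda\triangleq\frac1p\log\sum_ie^{pF_{i,\lambda}}.
\end{equation}
Since $\hat V\geq0$ and $\mu_i^{\otimes P}(\hat V)\leq1$, Jensen's inequality gives
\begin{equation}\label{eq:sand}
F-\lambda\leq F_\lambda\leq F.
\end{equation}
Let $\tau=2\lambda/(P-1)$. Up to a constant factor, $e^{-P\lambda\hat V}$ equals $\mE_\vv e^{\vv\cdot\sum_j\x^j}$ with $\vv\sim{\mathcal N}(0,\tau I)$. The Gibbs law of (\ref{eq:Flam}) can thus be sampled in three steps.
\begin{enumerate}
\item Draw $i$ with probability proportional to $e^{pF_{i,\lambda}}$.
\item Draw $\vv$ from ${\mathcal N}(0,\tau I)$ reweighted by $(\sum_\x\nu_i(\x)e^{H(\x)+\vv\cdot\x})^P$.
\item Draw $\x^1,\dots,\x^P$ independently from the probability measure $\mu\propto\nu_i(\x)e^{H(\x)+\vv\cdot\x}$.
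\end{enumerate}
We write $\la\cdot\ra$ and $\Cov$ for means and covariances under this law, and add the subscript $i$ when conditioning on $i$. With $\mu(\cdot)$ denoting integration over $\x$, the random measure $\mu$ has the statistics
\begin{gather*}
\va=\mu(\x),\quad\vb=\mu(\y_\x),\quad\xi=\x-\va,\quad\eta=\y_\x-\vb,\quad V=1-|\va|^2,\quad W=1-|\vb|^2,\\
\Sigma=\mu(\xi\xi^T),\qquad B=\mu(\xi\eta^T),\qquad M=\mu(\x\y_\x^T)=\va\vb^T+B.
\end{gather*}
For another probability measure $\mu'$ we write $\va(\mu')$ and $V(\mu')$. Note that $\partial_\lambda F_\lambda=-\la V\ra$.

For scalar, vector, or matrix functions $A,A'$ of $\mu$, let
\begin{equation}\label{eq:R}
\cR(A,A')\triangleq P\la\Cov_i(A,A')\ra+p\Cov(\la A\ra_i,\la A'\ra_i)=\frac P2\la\delta A\cdot\delta A'\ra.
\end{equation}
Here $\delta$ is the difference between two copies of $(i,\vv)$. With probability $p/P$ the copies are independent. Otherwise they share $i$ and are conditionally independent. If $H$ moves in a direction $f$ and this changes $A$ at rate $\dot A$ for fixed $(i,\vv)$, differentiating the weights in steps 1 and 2 shows that
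\begin{equation}\label{eq:resp}
\la A\ra\ \text{ changes at rate }\ \la\dot A\ra+\cR(A,\mu(f)).
\end{equation}
Since $\nabla F_\lambda=\la\mu\ra$ and $K(\x,\x)=0$, it follows that
\begin{equation}\label{eq:LFlam}
\cL F_\lambda=-\la K(\mu,\mu)\ra+\frac P2\la K(\delta\mu,\delta\mu)\ra.
\end{equation}
We now treat the ingredients of (\ref{eq:LFlam}) one at a time.

\step{Handling $K(\mu,\mu)$}

We have $\mu(|\xi|^2)=V$ and $\mu(|\eta|^2)\leq W$. Cauchy--Schwarz for each column of $B$, and direct expansion, give
\begin{equation}\label{eq:B}
|B|^2\leq\|\Sigma\|W\leq VW,\qquad B\vb=-\mu\big((1-\y_\x\cdot\vb)\xi\big),\qquad B^T\va=-\mu\big((1-\x\cdot\va)\eta\big).
\end{equation}
The factors $1-\y_\x\cdot\vb$ and $1-\x\cdot\va$ lie in $[0,2]$ and have means $W$ and $V$. In particular $|B^T\va|\leq2V$. Moreover,
\begin{equation}\label{eq:Kself}
K(\mu,\mu)=VW+2\va^TB\vb+|B|^2\geq\tfrac12VW.
\end{equation}
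For the inequality, let $\y$ be a random unit vector with conditional mean $\y_\x$ given $\x\sim\mu$. For two independent such pairs,
$K(\mu,\mu)=\frac14\mE|\x-\x'|^2|\y-\y'|^2=\frac12\mE|\xi|^2|\y-\vb|^2+\frac12VW+|B|^2$.

\step{Handling $K(\delta\mu,\delta\mu)$}

We have $K(\delta\mu,\delta\mu)=|\delta M|^2-|\delta\va|^2-|\delta\vb|^2$. Let a bar denote the average over the two copies, and put $T=\delta\va\cdot\delta(B\vb)+\delta\vb\cdot\delta(B^T\va)$. The two means satisfy $1-\va\cdot\va'=\overline V+\frac12|\delta\va|^2$, and similarly for $\vb$. Together with the product rule $\delta(AA')=\delta A\,\overline{A'}+\overline A\,\delta A'$, this gives
\begin{align*}
|\delta(\va\vb^T)|^2-|\delta\va|^2-|\delta\vb|^2&=\tfrac12\delta V\delta W-\overline W|\delta\va|^2-\overline V|\delta\vb|^2-\tfrac12|\delta\va|^2|\delta\vb|^2,\\
\delta(\va\vb^T)\cdot\delta B&=T-2\,\delta\va^T\overline B\,\delta\vb.
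\end{align*}
Expand $|\delta M|^2$, and use $4|\delta\va^T\overline B\delta\vb|\leq\frac12|\delta\va|^2|\delta\vb|^2+8|\overline B|^2$ and $8|\overline B|^2+|\delta B|^2\leq8\overline{|B|^2}$. We obtain
\begin{equation}\label{eq:A}
K(\delta\mu,\delta\mu)\leq\tfrac12\delta V\delta W+2T-\overline W|\delta\va|^2-\overline V|\delta\vb|^2+8\overline{|B|^2}.
\end{equation}
Bounding each of the four terms of $2T$ as in $2|\delta\va\cdot B\vb|\leq\frac W2|\delta\va|^2+\frac2W|B\vb|^2$ gives
\begin{equation}\label{eq:E}
K(\delta\mu,\delta\mu)\leq\tfrac12\delta V\delta W+2\overline{\cE},\qquad
\cE\triangleq4|B|^2+\frac{2|B\vb|^2}{W}+\frac{2|B^T\va|^2}{V}\leq14V,
\end{equation}
with $0/0=0$. We can also write $|\delta M|^2=|\delta(\va\vb^T)|^2+\delta(\va\vb^T)\cdot\delta B+\delta B\cdot\delta M$. By (\ref{eq:B}), $2|\delta\va^T\overline B\delta\vb|\leq\overline W|\delta\va|^2+\overline V|\delta\vb|^2$. Hence
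\begin{equation}\label{eq:C}
K(\delta\mu,\delta\mu)\leq\tfrac12\delta V\delta W+T+\delta B\cdot\delta M.
\end{equation}

\step{Handling $\cR(V,W)$}

Define $\hat W$ like $\hat V$, with $\y_{\x^j}$ in place of $\x^j$. Then $\la W\ra=\la\hat W\ra$. We have
\[
\hat V-V=-\frac2P\sum_j\va\cdot\xi^j-\frac1{P(P-1)}\sum_{j\neq j'}\xi^j\cdot\xi^{j'},
\]
and likewise for $\hat W-W$. The covariance of $\hat V$ and $\hat W$ under $\mu^{\otimes P}$ is therefore $\frac4P\va^TB\vb+\frac2{P(P-1)}|B|^2$. Differentiating the weights in (\ref{eq:Flam}) and using the law of total covariance gives
\begin{equation}\label{eq:VW}
-\partial_\lambda\la W\ra=\cR(V,W)+\Big\la4\va^TB\vb+\frac{2|B|^2}{P-1}\Big\ra\geq\cR(V,W)+4\la\va^TB\vb\ra.
\end{equation}

\step{Handling $\Sigma$}

Given $i$ and $\x^1,\dots,\x^P$, the vector $\vv$ has law ${\mathcal N}(\tau\sum_j\x^j,\tau I)$. We test this against the difference of two half samples. Let $\hat\va_1$ and $\hat\va_2$ be the averages of the first and of the last $P/2$ copies. For $0<\vartheta\leq\frac16$ put
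\[
U=\vartheta P\Big(\vv-\tau\sum_j\x^j\Big)\cdot(\hat\va_1-\hat\va_2)-\frac{\vartheta^2P^2\tau}{2}|\hat\va_1-\hat\va_2|^2,\qquad X=\log\mu^{\otimes P}(e^U).
\]
Then $\la e^X\ra=1$. Let $\mu_1,\mu_2\ll\mu$ have means $\va_j$, variances $V_j=1-|\va_j|^2$, and relative entropies $D_j=\KL(\mu_j\|\mu)$. Put $\Psi(\vw)=\vv\cdot\vw-\frac{\tau(P-2)}2|\vw|^2$. The Gibbs variational inequality with the trial measure $\mu_1^{\otimes P/2}\otimes\mu_2^{\otimes P/2}$ reads
\[
\frac XP\geq\vartheta\big(\Psi(\va_1)-\Psi(\va_2)\big)-\frac{\vartheta^2P\tau}2\Big(|\va_1-\va_2|^2+\frac2P(V_1+V_2)\Big)-\frac{D_1+D_2}2.
\]
Given $\mu'\ll\mu$, take $\mu_1=\frac12(\mu+\mu')$ and add the inequalities for $\mu_2=\mu$ and $\mu_2=\mu'$. The terms containing $\vv$ cancel. With $\rho=|\va(\mu')-\va|$ we have
\[
2\Psi(\va_1)-\Psi(\va)-\Psi(\va(\mu'))=\frac{\tau(P-2)}4\rho^2\geq\frac\lambda3\rho^2,\qquad 2V_1=V+V(\mu')+\frac{\rho^2}2.
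\]
Also $2D_1\leq\KL(\mu'\|\mu)$ by convexity, and $P\tau/2\leq4\lambda/3$. Consequently
\[
\frac{2X}P+\KL(\mu'\|\mu)\geq\frac{\vartheta\lambda}3\rho^2-\frac{4\vartheta^2\lambda}3\Big(\frac34\rho^2+\frac4P\big(V+V(\mu')\big)\Big).
\]

\begin{proposition}\label{prop:pure}
For each $0<\vartheta\leq\frac16$ there is a function $X$ of $(i,\vv)$ with $\la e^X\ra=1$ such that every probability measure $\mu'\ll\mu$ satisfies
\begin{equation}\label{eq:pure}
|\va(\mu')-\va|^2\leq\frac6{\vartheta\lambda}\Big(\KL(\mu'\|\mu)+\frac{2X}P\Big)+\frac{32\vartheta}P\big(V+V(\mu')\big).
\end{equation}
Moreover, $\la\|\Sigma\|\ra\leq C\big(\lambda^{-1}+(P\lambda)^{-1/2}\big)$.
\end{proposition}
\begin{proof}
Since $\vartheta/3-\vartheta^2\geq\vartheta/6$, the last display gives (\ref{eq:pure}). For a unit vector $\vw$ and $r>0$, apply it to $\mu$ conditioned on $\vw\cdot\xi\geq r$. This gives $\mu(\vw\cdot\xi\geq r)\leq e^{-(r^2-k_0)/k_1}$, where $k_1=6/(\vartheta\lambda)$ and $k_0=(2k_1X_++64\vartheta)/P$. Hence $\|\Sigma\|\leq k_0+2k_1$. Now use $\la X_+\ra\leq1$ and choose $\vartheta=\frac16\min\{1,\sqrt{P/\lambda}\}$.
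\end{proof}

\section{Upper bounds on the defect}
\label{sec:upper}

\subsection{A dimension free bound}

A fixed attraction costs $\lambda$ in (\ref{eq:sand}). We lower this cost by letting the system select $\lambda$, so that $\lambda V$ stays near a prescribed value $k$. Fix $0\leq c<1$ and $p\geq1$, and take the least admissible $P$, so that $P\leq4p$. With $\vartheta\leq\frac16$ to be chosen later, set
\[
\gamma=\frac{1+c}2,\quad\epsilon=\frac1{(2+\sigma)^2},\quad\ell=2\log\frac1\epsilon,\quad\theta=\frac\vartheta{\sqrt P}\leq\frac1{12},\quad k=\frac\ell{\theta^2},\quad\zeta=\frac k\lambda.
\]
Let $\Pi$ be the gamma distribution with shape $k$ and rate $\epsilon$, and let $\Gamma=\frac1\gamma\log\int e^{\gamma F_\lambda}\Pi(d\lambda)$. By (\ref{eq:sand}),
\begin{equation}\label{eq:Gsand}
F-\frac k\gamma\log\Big(1+\frac\gamma\epsilon\Big)\leq\Gamma\leq F.
\end{equation}
Let $\sE$ average over $\lambda$ with density proportional to $\lambda^{k-1}e^{-\epsilon\lambda+\gamma F_\lambda}$, and over $(i,\vv)$ with the law of Section \ref{sec:copies}. As before, $H$ is fixed.

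\step{Reduction to a single copy}

Since $c\leq\gamma$ and $K\geq0$,
\[
Q\triangleq\cL\Gamma+cK(\nabla\Gamma,\nabla\Gamma)\leq\sE\big[\cL F_\lambda+\gamma K(\la\mu\ra,\la\mu\ra)\big].
\]
For independent copies, $K(\la\mu\ra,\la\mu\ra)=\la K(\mu,\mu)\ra-\frac12\la K(\delta\mu,\delta\mu)\ra$. The weight of independent copies in (\ref{eq:LFlam}) thus drops from $p/2$ to $(p-\gamma)/2\geq0$. From (\ref{eq:Kself}) and (\ref{eq:E}),
\[
Q\leq\sE\Big[-\frac{1-\gamma}2VW+\frac12\cR(V,W)-\frac\gamma2\Cov(V,W)+P\cE\Big].
\]
Integration by parts in $\lambda$ has no boundary terms and gives
$-\sE\,\partial_\lambda\la W\ra\leq\sE[\la W\ra(\zeta-\epsilon-\gamma\la V\ra)]$. Combining this with (\ref{eq:VW}),
\begin{equation}\label{eq:Xi}
Q\leq\sE\,\Xi,\qquad\Xi\triangleq-\frac{1-\gamma}2VW+\frac12W(\zeta-\epsilon-\gamma V)-2\va^TB\vb+P\cE.
\end{equation}

\step{A typical event}

For $\theta'=\pm\theta$, the substitution $\lambda\mapsto(1+\theta')\lambda$ shows that
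\[
\sE\exp\big(k\log(1+\theta')-\theta'\epsilon\lambda+\gamma(F_{(1+\theta')\lambda}-F_\lambda)\big)=1.
\]
Let $Y=\sup_{\mu'}\{-\theta'\lambda V(\mu')-\KL(\mu'\|\mu)\}$. The Gibbs inequality with the trial measures $\mu'^{\otimes P}$ gives
\[
e^{P(F_{i,(1+\theta')\lambda}-F_{i,\lambda})}=\la\mu^{\otimes P}(e^{-P\theta'\lambda\hat V})\ra_i\geq\la e^{PY}\ra_i.
\]
Since $\gamma\leq p\leq P$, monotonicity of moments yields $e^{\gamma(F_{(1+\theta')\lambda}-F_\lambda)}\geq\la e^{\gamma Y}\ra$. Also $k\log(1+\theta')\geq k\theta'-\ell$. By Markov's inequality, $\theta'\lambda(\zeta-\epsilon)+\gamma Y\leq2\ell$ except with probability $e^{-\ell}=\epsilon^2$.

There is therefore an event $\cG$ of probability at least $1-3\epsilon^2$ on which $X\leq\ell$ and
\begin{equation}\label{eq:shell}
|\zeta-\epsilon-\gamma V(\mu')|\leq\frac{3\ell}{\theta\lambda}=3\theta\zeta\qquad\text{whenever }\KL(\mu'\|\mu)\leq\ell.
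\end{equation}
In particular $V(\mu')\leq3\zeta$ for these $\mu'$, which include $\mu$ itself.

\step{Bounding $\Xi$}

In all cases $\Xi\leq\zeta+15PV$. The function $F_\lambda+\lambda$ is nondecreasing in $\lambda$, so $\lambda$ stochastically dominates a gamma variable with shape $k$ and rate $\epsilon+\gamma$. Thus $\sE\zeta^2\leq C$, and by Cauchy--Schwarz the complement of $\cG$ contributes at most $CP\epsilon$ to (\ref{eq:Xi}). On $\cG\cap\{\zeta\leq4\epsilon\}$ we have $V\leq12\epsilon$, so $\Xi\leq CP\epsilon$.

It remains to consider $\cG\cap\{\zeta>4\epsilon\}$. There (\ref{eq:shell}) gives $V\geq\zeta/2\geq2\epsilon$. Let $\KL(\mu'\|\mu)\leq\ell$. From (\ref{eq:pure}), (\ref{eq:shell}), and $V-V(\mu')=2\va\cdot(\va(\mu')-\va)+|\va(\mu')-\va|^2$ we obtain
\[
|\va(\mu')-\va|^2\leq r_0^2\triangleq\frac{201\,\vartheta\zeta}P,\qquad|\va\cdot(\va(\mu')-\va)|\leq r_1\triangleq\frac{57\,\vartheta\zeta}{\sqrt P}.
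\]
Conditioning $\mu$ on an event of probability at least $\epsilon^2$ produces such a $\mu'$. Hence $\mu(|\vw\cdot\xi|>r_0)\leq2\epsilon^2$ for each unit $\vw$, and $\mu(|\va\cdot\xi|>r_1)\leq2\epsilon^2$. By (\ref{eq:B}) and Cauchy--Schwarz,
\begin{align*}
|B|^2&\leq\|\Sigma\|W\leq r_0^2W+8\epsilon^2,\\
|B\vb|^2/W&\leq\sup_{|\vw|=1}\mu\big((\vw\cdot\xi)^2(1-\y_\x\cdot\vb)\big)\leq r_0^2W+16\epsilon^2,\\
|B^T\va|^2/V&\leq\mu\big((\va\cdot\xi)^2\big)W/V\leq2r_1^2W/\zeta+4\epsilon,\\
|\va^TB\vb|&\leq\mu\big(|\va\cdot\xi|(1-\y_\x\cdot\vb)\big)\leq r_1W+8\epsilon^2.
\end{align*}
With (\ref{eq:shell}) for $\mu'=\mu$, these give $\Xi\leq(C_0\vartheta-\frac{1-\gamma}4)\zeta W+CP\epsilon$ for an absolute $C_0\geq1$. We choose $\vartheta=(1-\gamma)/(4C_0)$ and conclude that
\begin{equation}\label{eq:Q}
Q\leq CP\epsilon\qquad\text{for all }H\text{ and all }(\y_\x).
\end{equation}

\begin{theorem}\label{thm:free}
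There is an absolute constant $C$ such that, for all $s\neq0$, $p\in[1,\infty]$, $c\in[0,1)$, and all instances,
\[
\Delta_c\leq\frac C{(1-c)^2}\min\Big\{p\log^2(2+\sigma),\ \sqrt{\log l}\,\log(2+\sigma)\Big\}.
\]
\end{theorem}
\begin{proof}
We have $\cL e^{c\Gamma}=ce^{c\Gamma}Q$. By (\ref{eq:der}) and (\ref{eq:Q}), the derivative of $\frac1c\log\mE e^{c\Gamma(H_t)}$ (of $\mE\Gamma(H_t)$ if $c=0$) is at most $CP\sigma^2\epsilon\leq CP$. By (\ref{eq:Gsand}), returning to $F$ costs at most $CP\ell^2/\vartheta^2$. This proves the first bound.

Let $p_0=\max\{1,\sqrt{\log l}/\log(2+\sigma)\}$. For $p<p_0$ the second bound follows from the first. For $p\geq p_0$, the defect exceeds that at exponent $p_0$ by at most $(\log l)/p_0$. Now apply the first bound at $p_0$ if $p_0>1$, and $\Delta_c\leq0$ if $p_0=1$.
\end{proof}

\subsection{Bounds for large $p$}

We next integrate the term $T$ by parts instead of estimating it. This removes its factor $P$ at the price of a dependence on the dimension. Let $\Lambda\geq1$, $\lambda\in[\Lambda,2\Lambda]$, and $H=H_t$ with $0<t<1$. By Proposition \ref{prop:pure}, for every realization of the disorder,
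\[
\la\|\Sigma\|\ra\leq\varrho^2\triangleq C\big(\Lambda^{-1}+(P\Lambda)^{-1/2}\big).
\]
Both $|B|$ and $\mu(|\va\cdot\xi|)$ are at most $\|\Sigma\|^{1/2}\leq1$, so their averages are at most $\varrho$.

We use Gaussian integration by parts together with (\ref{eq:resp}). If $H$ moves in the direction $f$ and $\tilde f=f-\mu(f)$, then $\dot\va=\mu(\tilde f\xi)$, $\dot\vb=\mu(\tilde f\eta)$, and $\dot B=\mu(\tilde f\xi\eta^T)$. The vectors $\y_\x$ also depend on $\vu$ and $G$. As $\cY$ consists of unit vectors, this dependence enters through
\begin{equation}\label{eq:lap}
\sigma^{-1}\tr\nabla^2\phi(\z_\x)=(1-|\y_\x|^2)/s.
\end{equation}

\step{Integrating in $\vh$ and $\vu$}

A coordinate of $\vh$ or $\vu$ moves $H$ in the direction $\sigma\sqrt{1-t}$ times the corresponding coordinate of $\x$ or $\y_\x$. Using $|\xi|^2=V-2\va\cdot\xi$, we find
\begin{align*}
\frac{\mE\la\vh\cdot B\vb\ra}{\sigma\sqrt{1-t}}&=\mE\cR(\va,B\vb)+\mE\big\la|B|^2-2\va^TB\vb\big\ra,\\
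\frac{\mE\la\vu\cdot B^T\va\ra}{\sigma\sqrt{1-t}}&=\mE\cR(\vb,B^T\va)+\mE\Big\la|B|^2+\mu\Big((\va\cdot\xi)\Big(|\eta|^2+\frac{1-|\y_\x|^2}s\Big)\Big)\Big\ra.
\end{align*}
By (\ref{eq:R}), the two $\cR$ terms add up to $\frac P2\mE\la T\ra$. Therefore
\begin{equation}\label{eq:T}
\frac P2\big|\mE\la T\ra\big|\leq\varrho\Big(8+\frac1{|s|}+\frac{\sqrt m+\sqrt n}{\sigma\sqrt{1-t}}\Big).
\end{equation}

\step{Integrating in $G$ for $s\leq-1$}

In the same way,
\begin{equation}\label{eq:Gibp}
\frac{\mE\la\tr(GB)\ra}{\sigma\sqrt t}=\mE\cR(B,M)+\mE\Big\la\mu\Big((\x\cdot\xi)\Big(\y_\x\cdot\eta+\frac{1-|\y_\x|^2}s\Big)\Big)-M\cdot B\Big\ra.
\end{equation}
For $s<0$ the function $\phi$ is concave, so
\[
2\sqrt t\,\tr(GB)=\mu^{\otimes2}\big((\y_\x-\y_{\x'})\cdot(\z_\x-\z_{\x'})\big)\leq0.
\]
Further, $\x\cdot\xi=V-\va\cdot\xi$, $\mu(\y_\x\cdot\eta)\geq0$, $\mu(1-|\y_\x|^2)\leq W$, and $|M|\leq1$. For $s\leq-1$ the expression inside the last average of (\ref{eq:Gibp}) is thus at least $-VW-4\|\Sigma\|^{1/2}$, and
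\begin{equation}\label{eq:BM}
\mE\cR(B,M)\leq\mE\la VW\ra+4\varrho.
\end{equation}
This is where the threshold $|s|=1$ arises. For general $s<0$ the main term would be $\mE\la VW\ra/|s|$, and $K(\mu,\mu)$ can cancel only $VW$.

\step{Combining the terms}

In (\ref{eq:LFlam}), use (\ref{eq:A}) and $K\geq0$ if $s>-1$. If $s\leq-1$, use (\ref{eq:C}), (\ref{eq:BM}), and the identity in (\ref{eq:Kself}). With (\ref{eq:VW}) and (\ref{eq:T}), both cases give
\[
\mE\cL F_\lambda\leq-\frac12\partial_\lambda\mE\la W\ra+C\varrho\Big(1+\frac1{|s|}+\frac{\sqrt{m+n}}{\sigma\sqrt{1-t}}\Big)+4P\varrho^2\,{\bf 1}_{\{s>-1\}}.
\]
Average uniformly over $\lambda\in[\Lambda,2\Lambda]$, integrate (\ref{eq:der}) over $t$, and apply (\ref{eq:sand}). With $\Omega=1+\sigma^2+\sigma\sqrt{m+n}$, this gives
\begin{equation}\label{eq:master}
\Delta\leq2\Lambda+\frac{\sigma^2}{4\Lambda}+C\Big(1+\frac1{|s|}\Big)\varrho\,\Omega+2\sigma^2P\varrho^2\,{\bf 1}_{\{s>-1\}}.
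\end{equation}

\begin{theorem}\label{thm:large}
\emph{(a)} If $s\leq-1$, then $\Delta\leq C(1+\sigma^2+\sigma\sqrt{m+n})^{2/3}$ for all $p\in(0,\infty]$ and all instances.

\emph{(b)} Fix $s\neq0$. Along every sequence of instances with $m=O(n)$, $\beta=O(\sqrt n)$, and $p=o(n)$, one has $\limsup\Delta/n\leq0$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:exact} we may assume $p\geq1$. For (a), take $\Lambda=\Omega^{2/3}$ and any admissible $P\geq\Lambda$ in (\ref{eq:master}), so that $\varrho\leq C\Omega^{-1/3}$. For (b), take the least admissible $P$ and $\Lambda=\sqrt{Pn}$. Then $\Omega=O(n)$, $\Lambda=o(n)$, $\Lambda\to\infty$, and $P\varrho^2=O((P/n)^{1/4})\to0$.
\end{proof}

\section{Lower bounds on the defect}
\label{sec:lower}

\subsection{Failure at leading order for $0<|s|<1$}

In this example each reference is a rotated hypercube. The best reference can align itself with a whole subspace determined by $G$, while the decoupled process offers only the direction $\vh$.

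Let $\kappa=(1-|s|)/4$, let $N\geq1+1/\kappa$ be an integer, and let $\omega=\kappa/N$. For any $m\geq1$ set
\[
n=Nm,\qquad\beta^2=\omega m,\qquad\cY=\{\pm m^{-1/2}\}^m,\qquad d=\begin{cases}n-m,&s<0,\\ m,&s>0.\end{cases}
\]
After dropping a constant that cancels in $\Delta$, we have $\sigma\phi(\z)=s\sum_j\log\cosh(\sqrt\omega\,\z_j)$. We use $\frac{z^2}2-\frac{z^4}{12}\leq\log\cosh z\leq\frac{z^2}2$ throughout.

For $E\in\mR^{n\times d}$ with orthonormal columns, let $\nu_E$ be the law of $E\varepsilon/\sqrt d$ with $\varepsilon$ uniform on $\{\pm1\}^d$. Let the weights $\nu_1,\dots,\nu_l$ be the $\nu_E$ for $E$ in a $(\kappa\omega/4)$-net of such matrices in operator norm, and let $\cX$ be the union of their supports. By the volume bound we can take $\log l\leq n^2\log(12/(\kappa\omega))$.

\step{Determining the decoupled endpoint}

For every $E$ we have $\log\nu_E(e^{\sigma\vh\cdot\x})\leq\sigma^2|\vh|^2/(2d)$. Hence
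\begin{equation}\label{eq:dec}
\mE F(H_0)\leq A_0+\frac{\log l}p,\qquad A_0\triangleq sm\,\mE\log\cosh(\sqrt\omega\,g)+\frac{s^2\omega m}2\cdot\frac nd.
\end{equation}

\step{Determining the coupled endpoint}

Let $E_*$ span the kernel of $G$ if $s<0$, and the row space of $G$ if $s>0$. Keep only the net point nearest to $E_*$. Jensen's inequality, the Lipschitz property of $\phi$, and $\mE\|G\|\leq2\sqrt n$ give
\begin{equation}\label{eq:cou}
\mE F(H_1)\geq A_1-\frac{\kappa\omega}4\cdot2\sigma\sqrt n\geq A_1-\frac{\kappa|s|\omega m}4,\qquad A_1\triangleq\mE\,\nu_{E_*}\big(\sigma\phi(G\x)\big).
\end{equation}
If $s<0$, then $A_1=0$ and
\[
A_1-A_0\geq\frac{|s|\omega m}2\Big(1-\frac\omega2-|s|-\frac{|s|}{N-1}\Big)\geq\kappa|s|\omega m.
\]
If $s>0$, each row $G_j$ satisfies $\nu_{E_*}((G_j\x)^2)=|G_j|^2/m$ and $\nu_{E_*}((G_j\x)^4)\leq3|G_j|^4/m^2$. Since $\mE|G_j|^2=n$ and $\mE|G_j|^4\leq2n^2$,
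\[
A_1-A_0\geq\frac{s\omega mN}2\Big(1-\omega N-\frac1N-s\Big)\geq\kappa s\omega m.
\]

\begin{theorem}\label{thm:lower}
For each $0<|s|<1$ there are $c_s,C_s>0$ with the following property. For every $m\geq1$ there is an instance with $n\leq C_sm$, $c_sm\leq\beta^2\leq m$, and $\log l\leq C_sm^2$, such that
\[
\Delta\geq c_sm\qquad\text{for all }p\in[C_sm,\infty].
\]
\end{theorem}
\begin{proof}
By (\ref{eq:dec}) and (\ref{eq:cou}), $\Delta\geq\frac34\kappa|s|\omega m-N^2m^2\log(12/(\kappa\omega))/p$.
\end{proof}

For $p\geq C_s$, take $m=\lfloor p/C_s\rfloor$. Then $\Delta$ is at least a constant multiple of both $p$ and $\sqrt{\log l}$, while $\log(2+\sigma)=O(\log(2+p))$. Up to its logarithmic factors, neither bound of Theorem \ref{thm:free} can thus be improved at $c=0$.

\subsection{A positive defect for $s\leq-1$}
\label{sec:small}

Take $m=1$, $\cY=\{\pm1\}$, and $p=\infty$, and let ${\bf e}_0,\dots,{\bf e}_N$ be the standard basis of $\mR^{N+1}$. There are two references. The weight $\nu_1$ is the unit mass at ${\bf e}_0$. The weight $\nu_2$ is $e^{-\sigma^2\rho^2/2}$ times the uniform law on the $2N$ points $\sqrt{1-\rho^2}\,{\bf e}_0\pm\rho\,{\bf e}_j$, $1\leq j\leq N$.

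With $Z_i=\sum_\x\nu_ie^{H}$ we have $F=\log Z_1+(\log(Z_2/Z_1))_+$, and $\mE\log Z_1$ is the same at both endpoints. Write $G=(g_0,\dots,g_N)$. As $\rho\to0$, the quantity $\frac2{\sigma\rho^2}\log(Z_2/Z_1)$ tends to
\[
-g_0\phi'(g_0)+\big(\phi''(g_0)+\sigma\phi'(g_0)^2\big)\frac1N\sum_{j=1}^Ng_j^2-\sigma\ \ \text{ at }t=1,\qquad
-\vh_0+\frac\sigma N\sum_{j=1}^N\vh_j^2-\sigma\ \ \text{ at }t=0.
\]
Here $\phi'(z)=-\tanh\beta z$. Use Fatou's lemma at $t=1$ and convergence in $L^1$ at $t=0$ to get
\[
\liminf_{N\to\infty}\liminf_{\rho\to0}\frac{2\Delta}{\sigma\rho^2}\geq\mE\Big(g\tanh\beta g-\frac{\beta+\sigma}{\cosh^2\beta g}\Big)_+-\mE g_+.
\]
As $\beta\to\infty$ with $s$ fixed, the right side tends to $\mE|g|-\mE g_+>0$. Hence some instance has $\Delta>0$ for $p=\infty$, and therefore for all large finite $p$.

\subsection{Connecting everything together}

The preceding results combine into the following criterion.

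\begin{theorem}\label{thm:main}
Fix $s\neq0$, and consider the instances of Section \ref{sec:setup} with the basic choice of lifting parameters.

\emph{(a)} The inequality $\psi(1)\leq\psi(0)$ holds for all $p>0$ and all instances if and only if $s\geq1$.

\emph{(b)} Let $p=p_n\in(0,\infty]$ be any sequence. The inequality $\limsup_n(\psi(1)-\psi(0))/\sqrt n\leq0$ holds for all sequences of instances with $m=O(n)$ and $\beta=O(\sqrt n)$ if and only if
\[
|s|\geq1\qquad\text{or}\qquad p_n=o(n).
\]
\end{theorem}
\begin{proof}
Part (a) follows from Proposition \ref{prop:exact}, Theorem \ref{thm:lower}, and Section \ref{sec:small}. Sufficiency in (b) follows from Proposition \ref{prop:exact} and Theorem \ref{thm:large}. For necessity, suppose that $|s|<1$ and that $p_n\geq\epsilon n$ along a subsequence, where $0<\epsilon\leq1$. Apply Theorem \ref{thm:lower} with $m=\lfloor\epsilon n/C_s\rfloor$, and pad the vectors $\x$ with zeros to dimension $n$.
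\end{proof}

\subsection{Interior lifting parameters}
\label{sec:interior}

One may ask for a similar comparison with lifting parameters strictly between $0$ and $1$. The remainder of a bipartite interpolation is well known to lack a sign there (see, e.g., \cite{Mou21}). For completeness we check that the endpoint inequality fails as well.

Fix $1\leq p<\infty$ and $r\geq1$. Let $1=\p_0\geq\dots\geq\p_{r+1}=0$, let $\q$ be ordered in the same way, and let $1=\m_1>\dots>\m_{r+1}=0$. In \cite{Sto25a}, the variables $\vu$, $\vh$, $g$ are split into independent parts ${\mathcal U}_k$, $1\leq k\leq r+1$, whose variances are the decrements of $\p$, $\q$, and $\p\q$. The interpolating function is given by
\[
|s|\sqrt n\,\psi(t)=\mE\,{\mathsf L}_r\cdots{\mathsf L}_2\,\frac1p\log\sum_i(\mE_{{\mathcal U}_1}Z_i)^p,\qquad
{\mathsf L}_k=\frac1{p\m_k}\log\mE_{{\mathcal U}_k}e^{p\m_k(\cdot)}.
\]
Suppose that $0<\p_k,\q_k<1$ for some $k$. Put $w_1=1$ and $w_k=p\m_k$ for $k\geq2$, and let $S(A)=\sum_kw_k(A_{k-1}-A_k)$ for a sequence $A$. Take $\cY$ to be a single point and $\sigma=b\sqrt n$.

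If $\cX$ is a single point and $l=1$, then $|s|\sqrt n(\psi(1)-\psi(0))=\frac{\sigma^2}2S((1-\p)(1-\q))<0$.

Now let $\cX=\{\pm n^{-1/2}\}^n$, and let the $\nu_i$ be its $2^n$ point masses. Both endpoints factor over coordinates. Up to $\frac np\log2+O(nb^4)$, the values of $|s|\sqrt n\,\psi$ at $t=1$ and $t=0$ are $\frac{\sigma^2}2(p+S(\p\q))$ and $\frac{\sigma^2}2(1-\q_1+p\q_1+S(\p))$. By summation by parts, the difference of these two expressions is
\[
\frac{nb^2}2\Big((p-1)(1-\p_1)(1-\q_1)+p\sum_{k=1}^r(\m_k-\m_{k+1})\p_k(1-\q_k)\Big)>0.
\]

\begin{proposition}
For fixed parameters as above with $0<\p_k,\q_k<1$ for some $k$, the limit of $(\psi(1)-\psi(0))/\sqrt n$ is negative for one sequence of instances and positive for another.
\end{proposition}
\begin{proof}
Use the two examples with a small fixed $b>0$.
\end{proof}

\section{Practical relevance}
\label{sec:practical}

For the binary perceptron LE of \cite{Sto25a}, both $\x$ and the reference $\bar\x$ range over $\{\pm n^{-1/2}\}^n$. The weight of $\bar\x$ is the indicator of $\bar\x\cdot\x=\bar\delta$ for an attainable overlap $\bar\delta$, and $\y$ ranges over the positive part ${\mathbb S}_+^m$ of the unit sphere. The constant in Theorem \ref{thm:free} depends on neither $s$ nor $\cY$. We may therefore let $\beta\to\infty$ with $\sigma$ fixed and $s<0$, and then let finite sets $\cY$ become dense in ${\mathbb S}_+^m$. For all $m$, $n$, and $\sigma>0$ this gives
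\begin{multline*}
\mE\max_{\bar\x}\log\sum_{\bar\x\cdot\x=\bar\delta}e^{-\sigma\max_{\y\in{\mathbb S}_+^m}\y^TG\x}\\
\leq-\sigma\,\mE\max_{\y\in{\mathbb S}_+^m}\vu\cdot\y+\mE\max_{\bar\x}\log\sum_{\bar\x\cdot\x=\bar\delta}e^{\sigma\vh\cdot\x}+C\sqrt n\log(2+\sigma).
\end{multline*}
Every solution of $G\x\leq0$ contributes at least $1$ to the sum on the left. That sum therefore dominates the number of solutions at overlap $\bar\delta$ with $\bar\x$. The inequality needs no stationarity assumption, and the maximum over $\bar\x$ is taken at finite $n$. It is only an upper bound. It does not evaluate the LE, and it neither proves nor contradicts the stationarized equalities of \cite{Sto25b,Sto25c}.

More generally, Theorem \ref{thm:free} shows that for fixed $s$ and $\beta=O(\sqrt n)$ the comparison holds to leading order, for every $p$, whenever $\log l=o(n^2/\log^2n)$. For $|s|<1$, Theorem \ref{thm:lower} breaks it with $\log l=O(n^2)$. Families of that size are rich enough to describe the whole matrix $G$ to constant accuracy.

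\section{Conclusion}

We studied when the large deviation blirp interpolation of \cite{Sto25a} gives an inequality, for unit vectors and the basic lifting parameters. The term that has the wrong sign for $p>1$ is harmless to leading order exactly when $|s|\geq1$ or $p=o(n)$. Its effect is at most of order $\min\{p,\sqrt{\log l}\}$ up to logarithms, and for $|s|<1$ this order is attained.

Two quantitative questions remain open. Our matching example has $\sigma^2\asymp p$, and we do not know whether the logarithms of Theorem \ref{thm:free} are needed for larger $\sigma$. For $s\leq-1$ the defect can be positive, but we do not know whether the exponent $2/3$ in Theorem \ref{thm:large} is optimal.

\end{document}
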